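# A Nearest-Point Proof of the Decomposition Theorem for Generalized Flow Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the network decomposition theorem of Fattahi and Lavaei for the generalized network flow (GNF) problem and its convexification (CGNF). We consider feasible problems with convex, strictly increasing costs and convex, strictly decreasing flow functions. The original proof rests on a separate theorem, namely that GNF and CGNF have the same optimal injections. We obtain that theorem by choosing a nearest point and perturbing a single line. For differentiable costs and under strong duality, the decomposition then follows from one inequality: CGNF returns optimal flows on the subgraph of nodes with positive prices, and the lines leaving this subgraph are congested. Any two solutions agree on each line of this subgraph whose flow function is strictly convex. The original statement omits the last condition, and we show that it is false without it.**

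## I. Introduction

Network flow problems ask how to move a commodity through a graph at the least cost. The classical theory treats lossless lines [1] and lines with constant gains [2]. Concave gains, which model losses that grow with the load, are studied in [3]–[6]. In the generalized network flow (GNF) problem of [7], the two flows of each line are tied by a nonlinear equation, and each nodal injection is bounded from both sides. Replacing the equations by inequalities gives the convexified problem (CGNF).

The difficulty in comparing these problems lies in the lower bounds on the injections. Without them, any slack on a line can be removed at a profit, as noted in [6]. With them, removing the slack may destroy feasibility. Sojoudi and Lavaei [7] proved that CGNF nevertheless finds the optimal injections.

Building on this result, Fattahi and Lavaei [8] determined where CGNF also finds the optimal flows. Their central result, [8, Theorem 2], splits the network into two subgraphs joined by congested lines, with correct flows on the first subgraph. Its proof begins with the fact that every solution of GNF solves CGNF, which is imported from [7]. The journal paper [9] combines the two works. As we recall it, the proof of the imported fact first shows, through a sequence of matrix lemmas, that the injection region contains the box between any two of its ordered points. It then combines this property with Lagrangian duality. We are not aware of a later simplification.

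The objective of this paper is to prove the decomposition theorem with nothing imported. First, we replace the result of [7] by a lemma with a one-paragraph proof, which uses no convexity, duality, matrices or paths. Second, we derive the decomposition by testing a first-order optimality condition at two points. These two steps form the whole proof. For completeness, we also prove the other two theorems of [8].

One correction is unavoidable. The equality of flows in [8, Eq. (11a)] is stated for convex flow functions, but it fails on a lossless triangle. We prove it on every line whose flow function is strictly convex. For general convex flow functions, we prove that the flows of CGNF on the first subgraph extend to a solution of GNF.

Several ideas used here have earlier sources. Our lemma is an analogue of the linking property of graph orientations [10], by which lower and upper degree bounds that can be met separately can be met together, provided the lower bounds do not exceed the upper ones. Choosing a nearest solution and making a local exchange is a standard combinatorial device. For maximum flows with concave gains, [4] reduces conservation equations to inequalities (see [5, Section 2]). The line-by-line use of prices, the Pareto argument and the spanning-tree recursion come from [8]. The main contribution here is the nearest-point argument for GNF.

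### A. Notations

We adopt the following conventions:

- Vectors are written in bold, and inequalities between them are entrywise.
- Distances are Euclidean.
- $\mathcal N(i)$ is the set of neighbors of node $i$.
- A **solution** of an optimization problem is a global minimizer.

## II. Problem Statement

Let $\mathcal G$ be a connected graph without loops on the node set $\mathcal N=\{1,\dots,m\}$. The set $\mathcal E$ contains both ordered pairs $(i,j)$ and $(j,i)$ for each line. Parallel lines would only require an extra index.

Each $(i,j)\in\mathcal E$ has an interval $I_{ij}=[p_{ij}^{\min},p_{ij}^{\max}]$ and a flow function $f_{ij}:I_{ij}\to I_{ji}$. This function is a continuous, convex, strictly decreasing bijection, and $f_{ji}=f_{ij}^{-1}$. In particular, $f_{ij}(p_{ij}^{\min})=p_{ji}^{\max}$. Each node has a convex, strictly increasing cost $f_i:\mathbb R\to\mathbb R$ and limits $p_i^{\min}\le p_i^{\max}$. Monotonicity is taken to be strict because [8] inverts the flow functions and assumes nonzero marginal costs.

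**Definition 1:** Let $\mathcal K$ be the set of flow vectors $\mathbf x\in\mathbb R^{\mathcal E}$ such that

$$x_{ij}\in I_{ij},\qquad x_{ji}\ge f_{ij}(x_{ij}),\qquad \forall (i,j)\in\mathcal E. \tag{1}$$

A line is **tight** in $\mathbf x$ if $x_{ji}=f_{ij}(x_{ij})$. Let $\mathcal T\subseteq\mathcal K$ consist of the vectors in which every line is tight. The **injection vector** $\mathbf p(\mathbf x)$ has the entries

$$p_i(\mathbf x)=\sum_{j\in\mathcal N(i)}x_{ij}. \tag{2}$$

The two inequalities that (1) imposes on a line are equivalent, so no orientation is needed. Both $\mathcal K$ and $\mathcal T$ are compact, and $\mathcal K$ is convex. Write $c(\mathbf x)=\sum_i f_i(p_i(\mathbf x))$. The two problems of [8] are as follows.

**Generalized network flow (GNF):**

$$\text{minimize } c(\mathbf x)\quad\text{subject to}\quad \mathbf x\in\mathcal T,\quad \mathbf p^{\min}\le\mathbf p(\mathbf x)\le\mathbf p^{\max}. \tag{3}$$

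**Convexified generalized network flow (CGNF):**

$$\text{minimize } c(\mathbf x)\quad\text{subject to}\quad \mathbf x\in\mathcal K,\quad \mathbf p^{\min}\le\mathbf p(\mathbf x)\le\mathbf p^{\max}. \tag{4}$$

As in [8], GNF is assumed to be feasible. Both problems then have solutions by compactness.

**Definition 2:** GNF and CGNF are **equivalent** if they have the same solutions.

## III. Optimal Injections: Nearest Points

This section shows that the relaxation does not change the optimal injections. The following lemma contains the entire difficulty.

**Lemma 1:** Let $\mathbf x\in\mathcal K$ and $\mathbf a\in\mathbb R^m$. If $\mathbf z$ is a point of the set $\{\mathbf y\in\mathcal T\mid \mathbf p(\mathbf y)\ge\mathbf a\}$ nearest to $\mathbf x$, then

$$p_i(\mathbf z)\le\max\{a_i,\,p_i(\mathbf x)\},\qquad\forall i\in\mathcal N. \tag{5}$$

*Proof:* Suppose that $p_i(\mathbf z)$ exceeds both $a_i$ and $p_i(\mathbf x)$. By (2), $z_{ij}>x_{ij}$ for some neighbor $j$. Let $\varepsilon=\min\{z_{ij}-x_{ij},\,p_i(\mathbf z)-a_i\}>0$. Form $\mathbf z'$ by changing $\mathbf z$ on this line only, setting $z'_{ij}=z_{ij}-\varepsilon$ and $z'_{ji}=f_{ij}(z'_{ij})$. Since $f_{ij}$ is decreasing,

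$$x_{ij}\le z'_{ij}<z_{ij},\qquad z_{ji}\le z'_{ji}\le f_{ij}(x_{ij})\le x_{ji}. \tag{6}$$

Thus $\mathbf z'$ lies in $\mathcal T$ and is strictly nearer to $\mathbf x$ than $\mathbf z$ is. The injection at $i$ remains at least $a_i$, and no other injection decreases. This contradicts the choice of $\mathbf z$. ■

**Theorem 1:** For every solution $\mathbf x$ of CGNF, there is a solution $\mathbf z$ of GNF with $\mathbf p(\mathbf z)=\mathbf p(\mathbf x)$. Every solution of GNF is a solution of CGNF.

*Proof:* Take $\mathbf a=\mathbf p^{\min}$. The set in Lemma 1 is compact, and it is nonempty because GNF is feasible. A nearest point $\mathbf z$ therefore exists, and (5) gives

$$\mathbf p^{\min}\le\mathbf p(\mathbf z)\le\mathbf p(\mathbf x)\le\mathbf p^{\max}. \tag{7}$$

Hence $\mathbf z$ is feasible for both problems. Since $\mathbf x$ is optimal and the costs are strictly increasing, $\mathbf p(\mathbf z)=\mathbf p(\mathbf x)$. The two optimal values are thus equal, and both claims follow. ■

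Theorem 1 is the result of [7] that is quoted as Lemma 1 in [8], stated here without assuming that the optimal injection vector is unique.

The box property of the **injection region** $\mathcal P=\mathbf p(\mathcal T)$ was not needed, but it also follows at once. If $\mathbf x,\mathbf y\in\mathcal T$ and $\mathbf p(\mathbf x)\le\mathbf a\le\mathbf p(\mathbf y)$, then Lemma 1 gives $\mathbf p(\mathbf z)=\mathbf a$.

**Definition 3:** A point $\mathbf q\in\mathcal P$ is **Pareto** if no other point of $\mathcal P$ is less than or equal to $\mathbf q$.

**Corollary 1** ([8, Theorem 1])**:** If the optimal injection vector is unique and Pareto, then GNF and CGNF are equivalent.

*Proof:* Let $\mathbf x$ solve CGNF. On each line, lower one of the two flows until the line is tight. This gives $\mathbf y\in\mathcal T$ with $\mathbf y\le\mathbf x$. The Pareto property forces $\mathbf p(\mathbf y)=\mathbf p(\mathbf x)$, so $\mathbf y=\mathbf x$ by (2). Hence $\mathbf x$ solves GNF. The converse is part of Theorem 1. ■

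## IV. Network Decomposition

In this section we assume, as in [8, Section IV], that the costs are differentiable with $f_i'>0$, and that strong duality holds for CGNF with the dual optimum attained. Let $\underline\lambda_i,\bar\lambda_i\ge0$ be any optimal multipliers for the lower and upper injection limits. The Lagrangian

$$L(\mathbf y)=c(\mathbf y)+\sum_{i\in\mathcal N}\Big[\underline\lambda_i\big(p_i^{\min}-p_i(\mathbf y)\big)+\bar\lambda_i\big(p_i(\mathbf y)-p_i^{\max}\big)\Big] \tag{8}$$

is then at least the optimal cost throughout $\mathcal K$. Every solution $\mathbf w$ of CGNF has $L(\mathbf w)\le c(\mathbf w)$. It therefore minimizes $L$ over $\mathcal K$ and satisfies complementary slackness. Define the prices

$$\lambda_i=f_i'(p_i(\mathbf w))-\underline\lambda_i+\bar\lambda_i,\qquad\forall i\in\mathcal N. \tag{9}$$

The prices do not depend on the solution $\mathbf w$. Indeed, $c$ is constant on the segment between two solutions, so each of its convex summands is affine there. The same observation shows that the optimal injection vector is unique when the costs are strictly convex.

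**Definition 4:** Let $\mathcal N_1=\{i\mid\lambda_i>0\}$ and $\mathcal N_2=\{i\mid\lambda_i\le0\}$. These sets induce subgraphs $\mathcal G_1$ and $\mathcal G_2$, with edge sets $\mathcal E_1$ and $\mathcal E_2$.

**Theorem 2:** Under the assumptions of this section, let $\mathbf z$ and $\mathbf x$ be any solutions of GNF and CGNF, respectively.

1. Every line with an endpoint in $\mathcal N_1$ is tight in $\mathbf x$.
2. If a line joins $i\in\mathcal N_1$ to $j\in\mathcal N_2$, then $z_{ji}=x_{ji}=p_{ji}^{\max}$.
3. If $(i,j)\in\mathcal E_1$, then $f_{ij}$ is affine between $z_{ij}$ and $x_{ij}$. In particular, $z_{ij}=x_{ij}$ if $f_{ij}$ is strictly convex.

*Proof:* Let $\mathbf w$ be any solution of CGNF, and let $(i,j)\in\mathcal E$ with $i\in\mathcal N_1$. The partial derivatives of $L$ at $\mathbf w$ with respect to the two flows of this line are $\lambda_i$ and $\lambda_j$. Replacing these flows by any tight pair $(s,t)$ gives a point of the convex set $\mathcal K$. The derivative of $L$ toward that point is nonnegative, so

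$$\lambda_i(s-w_{ij})+\lambda_j(t-w_{ji})\ge0. \tag{10}$$

We test two pairs:

- Take $(s,t)=(f_{ji}(w_{ji}),w_{ji})$. Then (10) gives $w_{ij}\le f_{ji}(w_{ji})$, so the line is tight in $\mathbf w$.
- If $j\in\mathcal N_2$, take $(s,t)=(p_{ij}^{\min},p_{ji}^{\max})$. Both terms of (10) are nonpositive, so both vanish. Hence $w_{ij}=p_{ij}^{\min}$, and tightness gives $w_{ji}=p_{ji}^{\max}$.

By Theorem 1 and the convexity of CGNF, $\mathbf w$ may be any of $\mathbf x$, $\mathbf z$ and $(\mathbf x+\mathbf z)/2$. The first two choices prove Statements 1 and 2. Tightness for all three shows that $f_{ij}$ meets its chord at the midpoint of $x_{ij}$ and $z_{ij}$. Being convex, it coincides with that chord, which proves Statement 3. ■

Statements 3 and 2 give the relations (11a) and (11b) of [8]. The next example shows that strict convexity cannot be omitted from (11a), even when the optimal injection vector is unique.

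**Example 1:** Let $\mathcal G$ be a triangle with $f_{ij}(t)=-t$ and $f_i(t)=e^t$, and restrict every flow and injection to $[-1,1]$. The costs are strongly convex on this interval. On $\mathcal K$ we have $\sum_i p_i\ge0$, so

$$c\ge\sum_i(1+p_i)\ge3,$$

and $c=3$ exactly when $\mathbf p=\mathbf 0$. Thus the optimal injection vector is $\mathbf 0$, zero multipliers are optimal, and $\mathcal G_1=\mathcal G$. However, for every $t\in[-1,1]$, the circulation with $x_{12}=x_{23}=x_{31}=t$ and reverse flows $-t$ solves both problems. Two solutions can therefore differ on every line of $\mathcal G_1$.

The conclusion that [8] draws from its theorem is that CGNF finds correct flows outside $\mathcal G_2$. This remains true without strict convexity.

**Corollary 2:** For every solution $\mathbf x$ of CGNF, some solution of GNF has the same injections as $\mathbf x$ and the same flows on every line outside $\mathcal G_2$.

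*Proof:* Take $\mathbf z$ from Theorem 1. Let $\mathbf y$ equal $\mathbf z$ on $\mathcal E_2$ and $\mathbf x$ elsewhere. By Theorem 2, $\mathbf y\in\mathcal T$, and $\mathbf x$ and $\mathbf z$ agree on the lines between the subgraphs. Hence $\mathbf y$ has the injections of $\mathbf x$ on $\mathcal N_1$ and those of $\mathbf z$ on $\mathcal N_2$. It follows that $\mathbf p(\mathbf y)=\mathbf p(\mathbf x)$, so $\mathbf y$ solves GNF. ■

**Definition 5:** A line is **congested** if one of its flows is at its upper limit in some solution of GNF.

**Corollary 3** ([8, Corollary 2])**:** Suppose that some optimal injection vector has an entry above its lower limit, and that no line is congested. Then GNF and CGNF are equivalent.

*Proof:* At the corresponding node $i$, complementary slackness gives $\underline\lambda_i=0$, so $i\in\mathcal N_1$. By Theorem 2, no line joins $\mathcal N_1$ to $\mathcal N_2$. Since $\mathcal G$ is connected, $\mathcal N_1=\mathcal N$, and every solution of CGNF lies in $\mathcal T$. Theorem 1 gives the converse. ■

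## V. Characterization of Flow Vectors

This section, which is not needed for Theorem 2, supplies the proof of [8, Theorem 3] that is omitted in that paper. Let $d$ be the number of lines outside a spanning tree. We begin with an instance of the exponential behavior pointed out in [7] and [8].

**Example 2:** Join $d$ disjoint triangles in a chain by lines whose flows are fixed at zero. On the triangles, let $f_{ij}(t)=1/t$ on $[1/2,2]$, and fix every injection at $5/2$. Going around a triangle, a flow $t$ into one line forces the flow

$$\frac52-\frac1t=t+\frac{(t-\frac12)(2-t)}{t}\ge t$$

into the next line. The flow returns to its starting value exactly when $t\in\{1/2,2\}$. Hence GNF has exactly $2^d$ solutions.

### A. Spanning-Tree Parametrization

Fix an optimal injection vector $\mathbf p^*$ and a spanning tree rooted at node $m$. Direct every tree line toward the root, and direct the other lines arbitrarily. Let $\mathbf u\in\mathbb R^d$ have one entry $u_{ij}$ for each directed line outside the tree.

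Extend each $f_{ij}$ to $[-\infty,\infty)$ by the value $+\infty$ to the left of $I_{ij}$ and the value $p_{ji}^{\min}$ to the right. The extension is convex and nonincreasing. For each directed line $(i,j)$, set

$$F_{ij}(\mathbf u)=\begin{cases}u_{ij}&\text{outside the tree},\\[2pt] p_i^*-\sum_{k\in\mathcal N(i)\setminus\{j\}}F_{ik}(\mathbf u)&\text{on the tree},\end{cases}\qquad F_{ji}=f_{ij}\circ F_{ij}. \tag{11}$$

The lines outside the tree are processed first, and the tree lines are then processed from the leaves to the root.

**Definition 6:** Let $F=\sum_{k\in\mathcal N(m)}F_{mk}$, and set

$$\mathcal C_1=\{\mathbf u\mid F(\mathbf u)=p_m^*\},\qquad \mathcal C_2=\{\mathbf u\mid F_{ij}(\mathbf u)\in I_{ij},\ \forall(i,j)\in\mathcal E\}.$$

**Theorem 3:** The function $F:\mathbb R^d\to(-\infty,+\infty]$ is convex. A vector $\mathbf x$ is a solution of GNF with injection vector $\mathbf p^*$ if and only if there is some $\mathbf u\in\mathcal C_1\cap\mathcal C_2$ such that $x_{ij}=F_{ij}(\mathbf u)$ for all $(i,j)\in\mathcal E$.

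*Proof:* Both functions on a line outside the tree are convex. Each summand in (11) belongs to such a line or leads from $i$ to a child of $i$. By induction, it is convex and never equals $-\infty$. Thus $F_{ij}$ is concave on a directed tree line. Since $f_{ij}$ is convex, nonincreasing and bounded below, $F_{ji}$ is convex and never equals $-\infty$. This completes the induction and shows that every summand of $F$ is convex.

A vector $\mathbf x$ within the flow limits is a solution with injection vector $\mathbf p^*$ exactly when all its lines are tight and $\mathbf p(\mathbf x)=\mathbf p^*$. With $\mathbf u$ read from $\mathbf x$, tightness and the equations at nodes $1,\dots,m-1$ are precisely the recursion (11). The equation at node $m$ says that $\mathbf u\in\mathcal C_1$, and the flow limits say that $\mathbf u\in\mathcal C_2$. ■

If $F$ takes a value below $p_m^*$, then $\mathcal C_1$ lies on the boundary of the convex set $\{F\le p_m^*\}$, because a nonconstant convex function cannot attain its maximum at an interior point. Otherwise, $\mathcal C_1$ equals that convex set.

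## VI. Conclusions

The decomposition theorem of [8] depends on the fact that convexification preserves the optimal injections. We have shown that this fact needs only monotonicity and compactness: among the tight flow vectors that meet the lower injection limits, any one nearest to a solution of CGNF solves GNF. For differentiable costs and under strong duality, two tests of a first-order condition then give the decomposition. Any two solutions agree on the strictly convex lines of the first subgraph. For general convex lines, the flows that CGNF returns outside the second subgraph extend to a solution of GNF.
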